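# One Question, Many Users: The Capacity of Choice-Based Preference Learning for a Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a panel of $N$ users, each with her own linear classifier in $\mathbb R^d$, who all answer the same adaptively chosen $m$-way questions through a noisy channel. The first question can remove an amount of posterior entropy proportional to $N$. We show that this cannot last. The optimal long-run entropy reduction per question, which we determine for every $N$, increases to a finite limit as the panel grows. For $d\ge4$ the limit is the weight of a heaviest multigraph on the alternatives that satisfies a sparsity count from rigidity theory. For $d=3$ the multigraph must also be planar. Greedy entropy pursuit attains the limit to within $O(1/N)$ at every epoch. Under symmetric noise we also find the second-order term. With $d\ge 3$ and $\kappa=(m-1)d-1$, the best total reduction from $K$ questions is $\kappa cK+\kappa(d-1)N\log N+O(N\log\log N)$ over a wide range of horizons, where $c$ is the capacity of the channel restricted to two inputs.

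## 1 Introduction

A choice-based question shows a user several alternatives and asks for her favorite. Pallone, Frazier and Henderson (2017), building on Jedynak, Frazier and Sznitman (2012), showed how to choose such questions for one user with a linear utility. The entropy removed by a question is at most the capacity of the noise channel. If the noise is symmetric and alternatives can be fabricated, the greedy policy, called *entropy pursuit*, attains this bound at every epoch.

Fabricating alternatives can be expensive. A taste test or a trial of prototypes prepares $m$ items and shows them to a whole panel. We ask how much a shared question can teach about the individual preferences of the panel's members.

A user is informative only if her posterior straddles a boundary between two answers. As the posteriors shrink, these boundaries must pass ever closer to prescribed points. Up to translation and scaling, a question has only
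$$\kappa=(m-1)d-1$$
degrees of freedom with which to arrange this. The problem is to find the best way of spending them.

Shared questionnaires appear in conjoint analysis under the name of aggregate customization (Arora and Huber, 2001). Ren and Scott (2017) adapt questions to a group with similar preferences, and Canal et al. (2022) learn many users who share a metric. These works do not determine the information rate of shared questions. The closest guarantees that we know come from mass partitions. Under symmetric noise, the ham sandwich theorem (Stone and Tukey, 1942) gives a pairwise question that is optimal for $d-1$ users at once. Equipartitions by power diagrams extend this to prime powers $m$, for posteriors in a common open hemisphere (Karasev, Hubard and Aronov, 2014; Blagojević and Ziegler, 2014). Counting degrees of freedom is a standard way to show that an equipartition need not exist (see Bukh, Matoušek and Nivasch, 2010). Our exact count rests on a theorem of Whiteley (1989) from scene analysis. The contributions are as follows.

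- Section 3 determines the optimal rate for every panel size and every finite noise channel (Theorem 6). In particular, $d-1$ users can always be learned at full capacity in the long run.
- Section 4 identifies the limit for large panels as a graph optimization problem (Theorem 11). It also shows that entropy pursuit attains this limit (Theorem 12).
- Section 5 treats symmetric noise and finds the term of order $N\log N$, with its constant (Theorem 15).

## 2 Problem Specification

Let $d,m\ge2$ and $\mathcal Z=\{1,\dots,m\}$. Only the direction of a classifier affects responses, so user $i$ has a classifier $\theta_i$ on the unit sphere $\mathbb S\subset\mathbb R^d$. We write $\theta=(\theta_1,\dots,\theta_N)$ and $B(v,r)=\{z\in\mathbb S:\|z-v\|<r\}$.

A question is a list $X=(x_a)_{a\in\mathcal Z}$ of alternatives in $\mathbb R^d$. It is *proper* if they are distinct. Let
$$T(v,X)=\arg\max_{a\in\mathcal Z}\ v\cdot x_a .$$
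The true answer of user $i$ is $\min T(\theta_i,X)$.

**Panel Assumptions.**

- The $\theta_i$ are independent, with a common density that is bounded above and away from zero. This covers the direction of any nondegenerate Gaussian.
- The set of available alternatives has non-empty interior. Translation and positive scaling do not change answers, so every $X\in(\mathbb R^d)^m$ may be asked.
- A true answer $a$ produces a response with law $P_a$ on a finite set, independently across users and epochs. The laws $P_a$ are distinct.

At epoch $k$, a policy chooses one question $X_k$ from the history $\mathcal Y_{k-1}$ of questions and responses, possibly at random. All $N$ users respond. The expected reduction in posterior entropy after $K$ epochs is $I(\theta;\mathcal Y_K)$, and we set
$$J(N,K)=\sup_\pi I^\pi(\theta;\mathcal Y_K).$$
Logarithms are in base 2. Implied constants, and constants denoted by $A$, never depend on $N$ or $K$.

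Let $\varphi(u)$ be the mutual information across the channel under the input law $u$. For $S\subseteq\mathcal Z$, let $C(S)$ be the maximum of $\varphi$ over laws supported on $S$. We write $c_{ab}=C(\{a,b\})>0$.

The likelihood factors over users, so the posterior before epoch $k$ is a product $\bigotimes_i\mu_{k,i}$. Let $u_{k,i}$ be the *predictive distribution* of user $i$, that is, the law of her true answer to $X_k$ under $\mu_{k,i}$. As in the single-user case, the chain rule gives
$$I^\pi(\theta_i;\mathcal Y_K)=\mathbb E^\pi\sum_{k\le K}\varphi(u_{k,i}),\qquad I^\pi(\theta;\mathcal Y_K)=\sum_iI^\pi(\theta_i;\mathcal Y_K).\tag{1}$$
We call $\sum_i\varphi(u_{k,i})$ the *gain* of epoch $k$. The function $\varphi$ is concave and non-negative. Hence, if $\mu_{k,i}$ conditioned on a set $B$ has predictive distribution $u$, then
$$\varphi(u_{k,i})\ge\mu_{k,i}(B)\,\varphi(u).\tag{2}$$

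The *halfspace question* with normal $w$ is $(w,-w,0,\dots,0)$. Its true answer is almost surely 1 or 2, according to the sign of $w\cdot\theta_i$. Asking it $t$ times reveals that sign with error probability $2^{-\Omega(t)}$.

## 3 Posterior Entropy

If the classifiers were nearly known, one would look for a question on which many users are torn between favorites. This suggests the quantity
$$\gamma(\theta)=\max_{X\text{ proper}}\ \sum_{i=1}^N C\big(T(\theta_i,X)\big).$$
It is semialgebraic and takes finitely many values. We show that its mean is the optimal rate.

### 3.1 Patterns of Ties

A *pattern* on $V\subseteq\mathcal Z$ is a list $S=(S_1,\dots,S_N)$ of subsets of $V$. User $i$ is *active* if $|S_i|\ge2$. For each active user choose $a_i\in S_i$. The *tie forms* of $S$ are the linear forms
$$x\mapsto\theta_i\cdot(x_{a_i}-x_b),\qquad b\in S_i\setminus\{a_i\}.$$
The pattern is *independent* at $\theta$ if these forms are linearly independent. Equivalently, for all numbers $w_{ia}$ there is an $x$ such that $\theta_i\cdot x_a-w_{ia}$ is constant over $a\in S_i$, for every $i$.

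For $W\subseteq V$, put $e_S(W)=\sum_i(|S_i\cap W|-1)^+$. Tie forms are invariant under translation, so independence implies
$$e_S(W)\le d(|W|-1)\quad\text{for all non-empty }W\subseteq V.\tag{3}$$

**Theorem 1 (Whiteley, 1989).** *A pattern that satisfies (3) is independent at almost every $\theta$.*

This is the Picture Theorem of scene analysis; see also Schulze and Whiteley (2017). There the users are the points of a picture in $\mathbb R^{d-1}$, written in homogeneous coordinates, and the alternatives are faces. Condition (3) says that any non-empty set of incidences involving $p$ points and $f$ faces has at most $p+df-d$ members.

Call $\theta$ *generic* if every pattern satisfying (3) is independent at $\theta$. In particular, any $d$ of its vectors are then linearly independent.

A pattern on $V$, with $|V|\ge2$, is *tight* if it satisfies (3) with equality at $W=V$. After one alternative is fixed at the origin, its tie forms make a square matrix. We denote the determinant by $f_S(\theta)$. It is non-zero for generic $\theta$, and its absolute value does not depend on the choices made. A pattern is *sparse* if
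$$e_S(W)\le d(|W|-1)-1\quad\text{whenever }|W|\ge2 .$$

**Lemma 2.** *Let $\theta$ be generic and let $(x_a)_{a\in V}$ be distinct points. Then the sets $T_i=\arg\max_{a\in V}\theta_i\cdot x_a$ form a sparse pattern, which is therefore independent.*

**Proof.** Otherwise take a minimal $W$ with $|W|\ge2$ and $e_T(W)\ge d(|W|-1)$. Intersect each $T_i$ with $W$, and delete elements one at a time until equality holds. The resulting pattern is tight on $W$, and its tie forms vanish at $x$. Its determinant is non-zero, so the points $x_a$, $a\in W$, coincide. This is a contradiction. ∎

### 3.2 Sensitivity Analysis

A policy needs only approximate ties, and it may place alternatives at very different scales. We show that this gives no advantage below an explicit resolution. Define
$$\Delta_i(\theta)=\min\big(\{1\}\cup\{|f_S(\theta)|: S\text{ is tight and }i\text{ is active in }S\}\big).$$

**Lemma 3.** *There is $\epsilon_0\in(0,1]$, depending only on $d$ and $m$, with the following property. Let $\theta$ be generic, let $X$ be any question, and let $S_i$ be the set of true answers to $X$ given by points of $B(\theta_i,\epsilon_0\Delta_i)$. Then $\sum_iC(S_i)\le\gamma(\theta)$.*

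**Proof.** Let $V_0=\bigcup_iS_i$. By the tie-breaking rule, the points $x_a$, $a\in V_0$, are distinct. We may assume $|V_0|\ge2$. For $V\subseteq V_0$, let $\mathcal C_V$ be the set of $y\in(\mathbb R^d)^V$ such that, for every $i$, each $a\in S_i\cap V$ maximizes $\theta_i\cdot y_a$ over $V$.

*Step 1: if $|V|\ge2$, then $\mathcal C_V$ contains a non-constant $y$.* Suppose not. Translate and scale $X$ so that $x_p=0$ and $\max_{a\in V}\|x_a\|=\|x_q\|=1$, for some $p,q\in V$. On the space of pairs $(y,h)$ with $y_p=0$ and $h\in\mathbb R^N$, define
$$\lambda_{ia}=h_i-\theta_i\cdot y_a\quad(a\in V),\qquad \ell=-x_q\cdot y_q .$$
Consider the cone where all $\lambda_{ia}\ge0$, with equality for $a\in S_i$. By assumption $y=0$ on this cone. Hence $\ell$ vanishes on it. Also, the $\lambda_{ia}$ have no common zero except the origin, so they span the dual space.

By Farkas' lemma and Carathéodory's theorem, $\ell$ is a combination of linearly independent forms $\lambda_{ia}$, with non-negative coefficients when $a\notin S_i$. Extend these forms to a basis $\{\lambda_{ia}:a\in S_i'\}$. Then
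$$\ell=\sum_i\sum_{a\in S'_i}\omega_{ia}\lambda_{ia},\qquad \omega_{ia}\ge0\ \text{ for }a\notin S_i.\tag{4}$$
Each $S_i'$ is non-empty, since $h_i$ must occur in the basis. The differences $\lambda_{ib}-\lambda_{ia_i}$ are the tie forms of $S'$. They are independent and number $d(|V|-1)$, so $S'$ is tight.

Since $\ell$ does not involve $h$, we have $\sum_a\omega_{ia}=0$ for every $i$. Thus only users active in $S'$ contribute to (4), and (4) expands $\ell$ in the tie forms of $S'$. Cramer's rule gives $|\omega_{ia}|\le A/|f_{S'}(\theta)|$.

Evaluate (4) at $y=x$ and $h_i=\max_{a\in V}\theta_i\cdot x_a$. The left side is $-1$, and every $\lambda_{ia}$ is non-negative. If $a\in S_i$ and $i$ is active in $S'$, then
$$\lambda_{ia}\le2\epsilon_0\Delta_i\le2\epsilon_0|f_{S'}(\theta)|.$$
At most $2(\kappa+1)$ terms are non-zero, so $-1\ge-4(\kappa+1)A\epsilon_0$. This is false for small $\epsilon_0$.

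*Step 2: $\mathcal C_V$ contains a list of distinct points.* We use induction on $|V|$, the case $|V|=1$ being trivial. Take $y$ from Step 1, and split $V$ into the classes $V_1,\dots,V_s$ on which $y$ is constant. By induction there are lists $z^j\in\mathcal C_{V_j}$ of distinct points.

Let $g_{ij}=\max_{a\in V_j}\theta_i\cdot z^j_a$, and let $L_i$ be the set of classes on which $\theta_i\cdot y$ is largest. By Lemma 2, applied to one representative of each class, the pattern $(L_i)$ is independent. So there are vectors $t_j$ such that $g_{ij}+\theta_i\cdot t_j$ is constant over $j\in L_i$, for every $i$. For small $\eta>0$, the points
$$y_a+\eta(z^j_a+t_j),\qquad a\in V_j,$$
are distinct. The maximizers for user $i$ are exactly those $a\in V_j$ with $j\in L_i$ and $\theta_i\cdot z_a^j=g_{ij}$. These include all of $S_i\cap V$.

*Step 3.* Apply Step 2 to $V_0$, and place the remaining alternatives at new points of the convex hull. The resulting question $X'$ is proper, and $S_i\subseteq T(\theta_i,X')$ for all $i$. ∎

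Next we estimate how many bits are needed to reach this resolution.

**Lemma 4.** *The mean $\mathbb E\log(1/\Delta_i)$ is finite. For $N\ge4$ it is at most $\kappa\log N+O(\log\log N)$.*

**Proof.** Adding users can only decrease $\Delta_i$, so assume $N\ge4$. Given a tight pattern in which $i$ is active, list the sets of the active users. Put the set of user $i$ first, and the others in order of decreasing size. There are $O(1)$ possible lists.

Fix one, of length $s$. Its determinant is a non-zero polynomial $f(z_1,\dots,z_s)$, homogeneous of some degree $k_j\ge1$ in $z_j$. We have $k_2\ge\dots\ge k_s$ and $\sum_{j\ge2}k_j\le\kappa$. Let $F_j$ be the maximum of $|f|$ over $z_{j+1},\dots,z_s\in\mathbb S$, with $z_1,\dots,z_j$ fixed. Put $\xi_j=k_j^{-1}\log(F_{j-1}/F_j)\ge0$.

We use the inequality of Brudnyi and Ganzburg (1973). If $g$ is a polynomial of degree $k$ and $E$ is a subset of positive volume of a convex body $B\subset\mathbb R^d$, then
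$$\sup_B|g|\le(4d\operatorname{vol}B/\operatorname{vol}E)^k\sup_E|g| .$$
Given $z_1,\dots,z_{j-1}$, fix $z_{j+1},\dots,z_s$ at values that attain $F_{j-1}$. This leaves a homogeneous polynomial $g(z_j)$ with $\max_{\mathbb S}|g|=F_{j-1}$ and $|g(z_j)|\le F_j$. Apply the inequality to the unit ball, with $E$ the sector over $\{z\in\mathbb S:|g(z)|\le2^{-k_jt}F_{j-1}\}$. For independent draws from the prior, we obtain
$$\mathbb P(\xi_j>t\mid z_1,\dots,z_{j-1})=O(2^{-t}).$$

With $\tau=1-1/\log N$, it follows that $\mathbb E[2^{\tau\xi_j}\mid z_1,\dots,z_{j-1}]\le A\log N$. Set
$$\Lambda=\tau^{-1}\log(AN\log N)=\log N+O(\log\log N).$$
Let $\sigma_j$ be the maximum of $\xi_2+\dots+\xi_j$ over the at most $N^{j-1}$ assignments of distinct users other than $i$ to positions $2,\dots,j$. Markov's inequality and a union bound give $\mathbb P(\sigma_j>(j-1)\Lambda+t)\le2^{-\tau t}$.

Put $k_{s+1}=0$. For every assignment, summation by parts yields
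$$\log\frac{F_0}{|f|}\le k_1\xi_1+\sum_{j\ge2}(k_j-k_{j+1})\sigma_j\le\kappa\Lambda+k_1\xi_1+\kappa\sum_{j\ge2}\big(\sigma_j-(j-1)\Lambda\big)^+.$$
The terms after $\kappa\Lambda$ are non-negative and have mean $O(1)$. Summing these terms over the $O(1)$ lists proves the lemma. ∎

### 3.3 Selection of Alternatives from the Continuum

In the other direction, independent ties let us tune each user's predictive distribution separately. For $m=2$, the next lemma is close to the theorem of Bárány, Hubard and Jerónimo (2008) on slicing well-separated measures.

**Lemma 5.** *Let $X$ be proper, let $v_1,\dots,v_n\in\mathbb S$, and suppose that the pattern $T_i=T(v_i,X)$ is independent at $v$. There are $r_0,A>0$ with the following property. Let $r\le r_0$, let $\nu_i$ be an absolutely continuous probability measure on $B(v_i,r)$, and let $u_i$ be a law on $T_i$. Then some question within distance $Ar$ of $X$ gives $\nu_i$ the predictive distribution $u_i$, for every $i$.*

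*The same constants serve for all sufficiently close pairs $(X,v)$ with the same sets $T_i$, and for their images under orthogonal maps.*

**Proof.** By independence there is a linear map $R$ such that $v_i\cdot(Rw)_a-w_{ia}$ is constant over $a\in T_i$, for each $i$. Locally, $R$ can be chosen continuously in $v$. Let $L=1+\max_a\|x_a\|$. For $w$ with entries $w_{ia}\in[0,1]$, $a\in T_i$, put
$$X(w)=X+3Lr\,Rw .$$
If $r_0$ is small, then $X(w)$ is proper, its alternatives have norm at most $L$, and only members of $T_i$ win on $B(v_i,r)$. The predictive probabilities $g_{ia}(w)$ are continuous in $w$, because ties have measure zero.

By Brouwer's theorem, the map $w\mapsto w+u-g(w)$, with each entry clipped to $[0,1]$, has a fixed point. Suppose that $g_i\ne u_i$ there. Choose $a,b\in T_i$ with $g_{ia}>u_{ia}$ and $g_{ib}<u_{ib}$. Then $w_{ia}=0$ and $w_{ib}=1$. Every $z\in B(v_i,r)$ therefore satisfies
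$$z\cdot\big(x_b(w)-x_a(w)\big)\ge3Lr-2Lr>0 .$$
Thus $g_{ia}=0$, a contradiction. All the bounds used are locally uniform and invariant under orthogonal maps. ∎

Let $B_i\subseteq B(v_i,r)$. To *serve* the sets $B_i$ is to ask the question of Lemma 5 for the current posteriors conditioned on $B_i$, with $u_i$ attaining $C(T_i)$. If $B_i$ has posterior mass zero, any $\nu_i$ may be used. By (2), the users served contribute a gain of at least
$$\mathbb P(\theta_i\in B_i\text{ for all served }i\mid\mathcal Y_{k-1})\sum_iC(T_i).\tag{5}$$

**Theorem 6.** *For every $N$,*
$$\lim_{K\to\infty}\frac{J(N,K)}K=\mathbb E\gamma(\theta).$$
*Moreover, for $N\ge4$ and all $K$,*
$$J(N,K)\le K\,\mathbb E\gamma(\theta)+\kappa(d-1)N\log N+O(N\log\log N).\tag{6}$$

**Proof.** For each integer $l\ge0$, fix a partition of $\mathbb S$ into $O(2^{(d-1)l})$ cells of diameter less than $2^{-l}$. Let $l_i$ be the least integer with $2^{-l_i}\le\epsilon_0\Delta_i(\theta)$. Let $\Xi$ record every $l_i$, together with the cell of level $l_i$ that contains $\theta_i$. Then
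$$H(\Xi)\le\sum_i\big[(d-1)\mathbb El_i+\log(1+\mathbb El_i)+O(1)\big].$$
By Lemma 4 this is finite, and for $N\ge4$ it is bounded by the last two terms of (6).

Given $\Xi$ and $X_k$, the true answer of user $i$ lies in the set $S_i$ of answers given by points of her cell. The channels are independent, so epoch $k$ conveys at most $\sum_iC(S_i)$ bits conditionally on $\Xi$, $X_k$ and the past. By Lemma 3, this sum is almost surely at most $\gamma(\theta)$. Hence
$$I(\theta;\mathcal Y_K)\le H(\Xi)+I(\theta;\mathcal Y_K\mid\Xi)\le H(\Xi)+K\,\mathbb E\gamma(\theta).$$

For the lower bound, choose for each generic $v\in\mathbb S^N$ a question that attains $\gamma(v)$. Lemmas 2 and 5 provide an open box $D(v)=\prod_iB(v_i,r_0(v))$ that can be served. For each value of $\gamma$, countably many boxes with centers of that value cover the generic points of that value. So for any $\eta>0$ there are finitely many $v^j$ with
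$$\mathbb E\max_j\gamma(v^j)\mathbf 1\{\theta\in D(v^j)\}\ge\mathbb E\gamma(\theta)-\eta .$$

Fix a sequence of halfspace questions in which each rational normal occurs infinitely often. Its responses determine $\theta$ almost surely. By martingale convergence, for some $k_0$,
$$\mathbb E\max_j\gamma(v^j)\,\mathbb P(\theta\in D(v^j)\mid\mathcal Y_{k_0})\ge\mathbb E\gamma(\theta)-2\eta .$$
Ask the first $k_0$ of these questions, and serve the maximizing box from then on. By (5), every later epoch has expected gain at least $\mathbb E\gamma(\theta)-2\eta$. ∎

**Corollary 7.** *If $N\le d-1$, the optimal rate is $N\,C(\mathcal Z)$. If $N\ge d$ and every capacity-achieving input law has full support, the optimal rate is strictly less than $N\,C(\mathcal Z)$.*

**Proof.** For $N\le d-1$, place distinct alternatives on a line orthogonal to all the $\theta_i$. In general, Lemma 2 with $|W|=2$ allows at most $d-1$ users to have $T_i=\mathcal Z$. ∎

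## 4 Panel Capacity

From now on $d\ge3$. We regard a loopless multigraph $G$ on $\mathcal Z$ as a pattern with one user per edge. Thus $G$ is sparse if every set of $j\ge2$ vertices spans at most $d(j-1)-1$ edges. Call $G$ *feasible* if it is sparse and, when $d=3$, also planar. The *panel capacity* is
$$\Gamma=\max_{G\text{ feasible}}\ \sum_{ab\in G}c_{ab},$$
where edges are counted with multiplicity.

### 4.1 Reduction to Graphs

We first show that one user who is torn between several alternatives is worth no more than a star of users who are each torn between two.

**Lemma 8.** *For non-empty $S\subseteq\mathcal Z$, we have $C(S)\le\max_{a\in S}\sum_{b\in S\setminus\{a\}}c_{ab}$.*

**Proof.** Let the input $Z$ have a law $u$ that is positive on $S$ and zero elsewhere, and let $Y$ be the output. All indices below lie in $S$. The chain rule gives
$$\varphi(u)=\sum_b\mathbb P(Z\le b)\,I(\mathbf 1\{Z=b\};Y\mid Z\le b).$$
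Fix $b>\min S$, and put $U=\sum_{a<b}u_a$ and $t_a=u_a/U$. For any output law $Q$, the term indexed by $b$ is at most
$$u_b\,\mathrm{KL}(P_b\,\|\,Q)+U\,\mathrm{KL}\Big(\sum_{a<b}t_aP_a\,\Big\|\,Q\Big).$$
Let $Q_{ab}$ be the capacity-achieving output law for the inputs $\{a,b\}$. Both $P_a$ and $P_b$ have divergence at most $c_{ab}$ from it (Gallager, 1968). Take $Q=\sum_{a<b}t_aQ_{ab}$. By joint convexity of the divergence, the term is at most $\sum_{a<b}(u_bt_a+u_a)c_{ab}$. Therefore
$$\varphi(u)\le\sum_{a<b}(u_a+u_b)c_{ab}=\sum_au_a\sum_{b\ne a}c_{ab}.$$
Taking the supremum over $u$ finishes the proof. ∎

**Lemma 9.** *For every $N$ and every generic $\theta$, we have $\gamma(\theta)\le\Gamma$.*

**Proof.** Let $X$ be proper. Replace each $T_i=T(\theta_i,X)$ by the heaviest star that spans it. By Lemma 8, the union $G$ of these stars has weight at least $\sum_iC(T_i)$. The star of user $i$ has at most $(|T_i\cap W|-1)^+$ edges inside $W$. So $G$ is sparse, by Lemma 2.

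Now let $d=3$. Consider the bipartite graph that joins each active user $i$ to the members of $T_i$. Since $G$ is a contraction of this graph, it suffices to draw this graph on $\mathbb S$. Place user $i$ at $\theta_i$. Let $\mathcal A_a$ be the normal cone of $\operatorname{conv}X$ at $x_a$, so that $a\in T_i$ exactly when $\theta_i\in\mathcal A_a$.

If $x_a$ is a vertex, place $a$ in the interior of $\mathcal A_a$. Its active users lie on the boundary of this convex cone. Shortest arcs from $a$ to them meet only at $a$, and stay in the interior except at their ends.

If $x_a$ is not a vertex, then $\mathcal A_a$ lies in a plane, so by genericity $a$ has at most two users. Vertices of degree at most one do not affect planarity. If $a$ has two users, draw it on the shortest arc between them. The open arc contains no user and lies in the relative interior of $\mathcal A_a$. Distinct normal cones have disjoint relative interiors. Alternatives with the same cone have the same two users, and can be drawn in parallel. ∎

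**Lemma 10.** *Let $G$ be a loopless multigraph on $\mathcal Z$, planar if $d=3$. There are a proper question $X$ and unit vectors $v_e$, $e\in G$, such that $T(v_e,X)=e$ for every $e$, and every sparse subgraph of $G$ is independent at $v$.*

**Proof.** Take as parameters a question $X$ and vectors $\eta_e\in\mathbb R^d$. For $e=ab$, put
$$\delta_e=x_a-x_b,\qquad v_e=\|\delta_e\|^2\eta_e-(\eta_e\cdot\delta_e)\delta_e .$$
Since $v_e\perp\delta_e$ identically, the parameters for which $X$ is proper, $v_e\ne0$ and $T(v_e,X)=e$ for all $e$ form an open set.

This set is non-empty, because some polytope in $\mathbb R^d$ with $m$ vertices has every edge of $G$ among its edges. For $m\le3$, use a simplex. For $d\ge4$, use points on the moment curve. For $d=3$ and $m\ge4$, extend the simple graph underlying $G$ to a maximal planar graph. That graph is 3-connected, so by Steinitz's theorem it is the graph of a polytope (see Ziegler, 1995).

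Let $G'\subseteq G$ be sparse. The parameters at which $G'$ is dependent form an algebraic set, and it remains to show that this is not the whole space. Give the edges of $G'$ generic vectors $\theta_e$. For each pair $ab$, the multigraph $G'+ab$ satisfies (3). By Theorem 1, the common kernel of the tie forms of $G'$ is not contained in $\{x_a=x_b\}$. A real vector space is not a finite union of proper subspaces, so this kernel contains a proper $X$. With this $X$ and $\eta_e=\theta_e$, each $v_e$, $e\in G'$, is a positive multiple of $\theta_e$. Thus $G'$ is independent there.

Finitely many proper algebraic sets cannot cover a non-empty open set. Choose parameters in the open set that avoid them, and normalize the $v_e$. ∎

For the rest of the paper, fix an optimal feasible multigraph $G_*$, realized as in Lemma 10. Let $r_0$ be its radius from Lemma 5. The vectors $v_e$ are distinct, so we may choose disjoint sets $U_e\subseteq B(v_e,r_0)$ of positive measure, each cut out of $\mathbb S$ by $d$ halfspaces through the origin.

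**Theorem 11.** *For $d\ge3$,*
$$\Gamma-O\big(2^{-\Omega(N)}\big)\le\lim_{K\to\infty}\frac{J(N,K)}K\le\Gamma .$$

**Proof.** The upper bound follows from Theorem 6 and Lemma 9. For the lower bound, ask $N$ times each halfspace question that defines one of the $U_e$. Except with probability exponentially small in $N$, every $U_e$ contains a user and all memberships are identified correctly. Choose one such user for each $e$, and call these users the *anchors*. From then on, serve the sets $U_e$ for the anchors, and apply (5). ∎

The panel capacity does not depend on the prior. Sparse multigraphs are the independent sets of the $(d,d+1)$-count matroid (see Lee and Streinu, 2008). For $d\ge4$, one therefore computes $\Gamma$ by adding edges greedily in order of decreasing $c_{ab}$.

For $d=3$, planarity can lower the value. Let $G_0$ be $K_{3,3}$ with every edge subdivided once, so that $m=15$. A connected subgraph with $j\ge2$ vertices and cycle rank $\nu$ has $j\ge2\nu+2$. Hence $G_0$ with all edges doubled is sparse. Let each $P_a$ be uniform on 14 outputs, where $P_a$ and $P_b$ share no output if $ab\in G_0$ and share one output otherwise. Then $c_{ab}=1$ on $G_0$ and $c_{ab}=13/14$ elsewhere. Every heaviest sparse multigraph contains $G_0$, so none is planar.

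### 4.2 Entropy Pursuit

For a panel, we call a policy *entropy pursuit* if each of its questions has gain within $1/N$ of the supremum. Such a policy never plans to locate the users, and it may break ties badly. Nevertheless it loses little.

**Theorem 12.** *For $d\ge3$, every epoch of every entropy pursuit policy has expected gain at least $\Gamma-O(1/N)$.*

**Proof.** Let $q$ be the least prior mass of the sets $U_e$, and put $\eta=2d^2\Gamma/(c_{12}qN)$. We may assume $\eta<1/2$. The sum $M_e=\sum_i\mu_{k,i}(U_e)$ is a conditional expectation of a binomial variable, so its variance is at most its mean. By Chebyshev's inequality, with probability $1-O(1/N)$ we have $M_e\ge qN/2$ for all $e$. On this event there are two cases.

*Case 1: for every $e$, some user has $\mu_{k,i}(U_e)\ge1-\eta$.* These users are distinct. By (2), serving them gains at least $(1-\eta)\Gamma$.

*Case 2: for some $e$, every user has $\mu_{k,i}(U_e)<1-\eta$.* For each user, one of the $d$ halfspaces $\mathcal H$ that define $U_e$ has $\mu_{k,i}(\mathcal H^c)\ge\eta/d$. Both sides of that halfspace then have mass at least $(\eta/d)\mu_{k,i}(U_e)$. By concavity, $\varphi(t,1-t,0,\dots,0)\ge c_{12}\min(t,1-t)$. So one of the $d$ halfspace questions gains at least $c_{12}\eta M_e/d^2\ge\Gamma$.

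In either case, entropy pursuit gains at least $(1-\eta)\Gamma-1/N$. ∎

Together with (6) and Lemma 9, this shows that entropy pursuit achieves $(1-o(1))J(N,K)$ whenever $N\to\infty$ and $K/(N\log N)\to\infty$.

## 5 Symmetric Noise Channel

Suppose that $c_{ab}=c$ for all pairs. This holds for the symmetric channel, in which a user answers truthfully with probability $\alpha$ and uniformly at random otherwise. There, with $\beta=(1-\alpha)/m$ and $h_2$ the binary entropy,
$$c=(\alpha+2\beta)\left(1-h_2\!\left(\frac{\beta}{\alpha+2\beta}\right)\right).$$

Define the *wheel* by joining vertex 1 to each other vertex with $d-1$ parallel edges, and adding a cycle through $2,\dots,m$. For $m=3$ the cycle is a double edge. For $m=2$, let the wheel consist of $d$ parallel edges. The wheel is planar and has $\kappa+1$ edges.

**Corollary 13.** *Deleting any one edge from the wheel leaves a feasible multigraph. Hence $\Gamma=\kappa c$.*

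**Proof.** A proper subset consisting of vertex 1 and $j\ge1$ others spans at most $(d-1)j+j-1=dj-1$ edges. A set of $j\ge2$ vertices that avoids vertex 1 spans at most $j\le d(j-1)-1$ edges. After the deletion there are $\kappa$ edges in all, and no sparse multigraph has more. ∎

For example, take $d=10$, $m=3$ and $\alpha=0.7$. One user yields about $0.66$ bits per question, and no panel yields more than about $8.5$ in the long run.

We now show that the second term of (6) is sharp. An optimal question is determined by the $\kappa$ users that it serves, and there are about $N^\kappa$ ways to choose them. We use this freedom to steer one more boundary to within about $N^{-\kappa}$ of another user, who is then informative at no cost.

For $m=2$ and $d=3$ the term is $4N\log N$. Devillers et al. (2018) showed that this is, to first order, the number of coordinate bits needed to determine the order type of $N$ random points in a square. Their estimates are the closest precedent for Lemmas 4 and 14.

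Realize the wheel by Lemma 10, with question $X^0$, edges $e_0,\dots,e_\kappa$ and vectors $v_0,\dots,v_\kappa$. Write $e_0=ab$, and normalize so that $x_b=0$ and $\|x_a\|=1$. For $z=(z_1,\dots,z_\kappa)$ near $v=(v_1,\dots,v_\kappa)$, the tie forms of $e_1,\dots,e_\kappa$ at $z$ are independent. Their common zeros with $x_b=0$ therefore form a line. This defines a smooth family $X(z)$ with the same normalization, such that $X(v)=X^0$ and $T(z_j,X(z))=e_j$. Put
$$F(z)=v_0\cdot x_a(z).$$

**Lemma 14.** *Let $\mathcal O$ be a sufficiently small product of caps around $v$, let $Q$ be an orthogonal map, and let $\varepsilon$ be small. Draw $\kappa$ groups of $n$ classifiers from the prior. With probability $1-O(1/n+1/(n^\kappa\varepsilon))$, uniformly in $Q$, one can choose a classifier from each group so that their images under $Q^{-1}$ form a point $z\in\mathcal O$ with $|F(z)|\le\varepsilon$.*

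**Proof.** The $\kappa+1$ tie forms of the wheel vanish on translations and on $X^0$, so they are dependent. Any $\kappa$ of them are independent. Thus all coefficients $\omega_0,\dots,\omega_\kappa$ of the dependency are non-zero. Let $\delta_j(z)$ be the edge vector of $e_j$ in $X(z)$. Evaluating the dependency at $X(z)$, and using $z_j\cdot\delta_j(z)=0$, gives
$$\omega_0F(z)=\sum_{j\ge1}\omega_j(z_j-v_j)\cdot\delta_j(z).$$
Hence $F(v)=0$, and the gradient of $F$ in $z_j$ at $v$ is the non-zero tangent vector $(\omega_j/\omega_0)\delta_j(v)$.

It follows from the density bounds that a given tuple succeeds with probability $\Theta(\varepsilon)$. Conditionally on all its members but one, it succeeds with probability $O(\varepsilon)$. Two distinct tuples therefore both succeed with probability $O(\varepsilon^2)$, and disjoint tuples are independent. The number of successes has mean $\Theta(n^\kappa\varepsilon)$ and variance $O(n^\kappa\varepsilon+n^{2\kappa-1}\varepsilon^2)$. Chebyshev's inequality completes the proof. ∎

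**Theorem 15.** *Let $d\ge3$, and suppose that all $c_{ab}$ equal $c$. As $N\to\infty$, uniformly for $N\log^3N\le K\le2^{\sqrt N}$,*
$$J(N,K)=\kappa cK+\kappa(d-1)N\log N+O(N\log\log N).$$

**Proof.** The upper bound follows from (6), Lemma 9 and Corollary 13. For the lower bound we describe a search routine, and then a policy with three phases.

*The search routine.* For each radius $r=2^{-j}r_1$, where $r_1$ is a small constant, fix a maximal $(r/8)$-separated subset of $\mathbb S$. Suppose that an estimate lies within $r$ of $\theta_i$. The *candidates* are the $O(1)$ points of this subset within $9r/8$ of the estimate. For each pair $q,q'$ of candidates we run a *test*, with normal and midpoint
$$w=\frac{q-q'}{\|q-q'\|},\qquad p=\frac{q+q'}{\|q+q'\|}.$$
Note that $w\perp p$, and that $q$, $q'$ and $p$ lie within $3r$ of $\theta_i$. The test names one winner. It is *sound* if it names $q$ when $w\cdot\theta_i\ge r/16$, and names $q'$ when $w\cdot\theta_i\le-r/16$. The new estimate is any candidate that beats all candidates farther than $3r/8$ from it.

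Suppose that all tests are sound, and let $q$ be a candidate within $r/8$ of $\theta_i$. If $\|q-q'\|>3r/8$, then
$$w\cdot\theta_i=\frac{\|\theta_i-q'\|^2-\|\theta_i-q\|^2}{2\|q-q'\|}\ge\frac{\|\theta_i-q'\|-\|\theta_i-q\|}2\ge\frac r{16}.$$
So $q$ qualifies, and every qualifying candidate is within $3r/8$ of $q$. The new estimate is therefore within $r/2$ of $\theta_i$.

Each test will use $O(\log N)$ questions, enough to make it unsound with probability at most $N^{-3}$.

*Phase 1.* Put $n=\lfloor N/\log^3N\rfloor$ and $\varepsilon=n^{-\kappa}\log^2N$. Set aside $\kappa$ groups of $n$ users, called *helpers*. Do the following.

1. Find anchors as in Theorem 11.
2. Locate every user to within $r_1$, by repeating a fixed finite set of halfspace questions $O(\log N)$ times.
3. Locate every helper to within $\varepsilon$, by the search routine with halfspace questions.

This takes $O(N)$ epochs. The anchors are wrong with exponentially small probability, and the estimates are all correct with probability $1-O(1/N)$.

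*Phase 2.* For each non-helper in turn, run the search routine for as long as $r\ge A_1\varepsilon$, where $A_1$ is a large constant. For each possible test $(p,w)$, fix in advance an orthogonal map $Q$ with $Qv_0=p$ and $Qx_a(v)=w$.

To run the test, look for one helper from each group whose estimates, after applying $Q^{-1}$, form a point $\hat z$ within $\sqrt\kappa\,\varepsilon$ of $\mathcal O$ with $|F(\hat z)|\le A_0\varepsilon$. Since $F$ is Lipschitz, we may choose $A_0$ so that correct estimates of a tuple from Lemma 14 always qualify. If there is no such tuple, or if the routine produces no estimate, abandon the current user. Otherwise, in each epoch of the test, serve the caps of radius $\varepsilon$ around these helpers' estimates, with base question $QX(\hat z)$.

By Lemma 5, each question asked is within $O(\varepsilon)$ of $QX(\hat z)$. Let $w'=x_a-x_b$ in such a question. If $\mathcal O$ and $r_1$ are small, and $A_1$ and $N$ are large, then only $a$ and $b$ win on $B(p,3r_1)$, and
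$$\|w'-w\|\le\frac1{100},\qquad|w'\cdot p|\le\frac r{100}.$$
Consequently
$$|w'\cdot\theta_i-w\cdot\theta_i|\le\|w'-w\|\,\|\theta_i-p\|+|w'\cdot p|<\frac r{16}.$$
Whenever $|w\cdot\theta_i|\ge r/16$, every question in the test thus has the same true answer, $a$ or $b$, which gives the sign of $w\cdot\theta_i$. Since $P_a\ne P_b$, the test has the required reliability.

The tests that can arise in a correct search for user $i$ belong to a set of size $O(\log N)$ that is determined by $\theta_i$ alone. This set is independent of the helpers. By Lemma 14 and a union bound, user $i$ is located to within $O(\varepsilon)$ with probability $1-O(1/\log N)$. Phase 2 lasts $O(N\log^2N)$ epochs, so it fits within the horizon.

*Phase 3.* Serve the anchors until epoch $K$.

*Accounting.* We bound two disjoint groups of terms in (1). By (5), the helpers in Phase 2 and the anchors in Phase 3 together contribute at least
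$$\kappa c\Big(K-O(N)-O(N\log^2N)\cdot O(1/N)-K2^{-\Omega(N)}\Big)=\kappa cK-O(N).$$

The terms of a non-helper in Phases 1 and 2 have expected sum equal to the mutual information between her classifier and the history of these phases. A cap of radius $O(\varepsilon)$ has prior mass $O(\varepsilon^{d-1})$. By Fano's inequality, this information is at least
$$\big(1-O(1/\log N)\big)(d-1)\log\frac1\varepsilon-O(1)=\kappa(d-1)\log N-O(\log\log N).$$
Summing over the $N-\kappa n$ non-helpers proves the theorem. ∎

## 6 Conclusion

For one user, the rate of entropy reduction is set by the noise channel. For a panel, it is also limited by how many ties a polytope with $m$ vertices can sustain in prescribed generic directions. Up to $d-1$ users can share their questions with no loss of rate. Beyond that the total rate saturates. The limit is attained by questions that leave each of at most $(m-1)d-1$ users torn between exactly two alternatives, and entropy pursuit matches it on large panels. Under symmetric noise, the remaining users add a one-time gain of about $\kappa(d-1)\log N$ bits each.

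Two questions remain open. We have not determined whether entropy pursuit attains the exact rate $\mathbb E\gamma(\theta)$ for a fixed panel. We also do not know the coefficient of $N\log N$ when the capacities $c_{ab}$ differ, where (6) gives only an upper bound.
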